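\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{assum}[lem]{Assumption}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\title{Consumption and Investment in Rank-Based Models\\ with Continuous Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal consumption and investment in a rank-based market whose ranked drift is bounded and measurable and whose ranked covariance is bounded, uniformly elliptic and continuous. We prove that the named capitalizations are unique in law, so that the value function does not depend on the weak solution. When the covariance is uniformly continuous in logarithmic coordinates, we solve the HJB equation and construct an optimal feedback for every power utility, under closed, possibly nonconvex, constraints on the fractions of wealth invested and consumed. The constraints may refer to names as well as ranks. For an unconstrained investor we also obtain an optimal feedback for smooth utilities with polynomial bounds. Itkin's verification theorem assumed a classical solution, the absence of triple-collision local times and permutation-invariant constraints. None of these is assumed here. The key is a H\"older estimate for the gradient across all discontinuities of the generator.
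\end{abstract}

\section{Introduction}
An investor trades a bank account and $d$ stocks with capitalizations $X=(X_1,\dots,X_d)$ and consumes out of her wealth $V$. Her value function is
\begin{equation}\label{eq:v}
v(t,x,w)=\sup_{(\pi,c)}\E\bigg[\int_t^Te^{-\beta s}U_1(c(s))\,ds+U_2(V(T))\,\bigg|\,X(t)=x,\ V(t)=w\bigg];
\end{equation}
see Section~\ref{sec:problem} for the definitions. Merton \cite{Merton} treated constant coefficients. In a \emph{rank-based} model \cite{Fernholz} the drift and volatility of a stock are determined by its current rank, so they jump whenever two capitalizations cross.

Itkin \cite[Theorem~3.1]{Itkin} proved a verification theorem for \eqref{eq:v} in such models. It identifies $v$ with a solution of a Neumann problem on the set of ordered vectors, yields an optimal feedback, and shows that $v$ is the same for all weak solutions $X$. It rests on three hypotheses. The Hamilton--Jacobi--Bellman (HJB) equation must have a solution that is classical up to the boundary, with a maximizer that is Lipschitz in wealth. Triple collisions must carry no local time. Finally, the constraints must be permutation invariant, which excludes, for instance, a ban on short sales of one given company. The first hypothesis is checked in \cite{Itkin} for constant ranked coefficients, power utility with risk aversion $\gamma<1$ and three constraint sets. In those cases $v$ does not depend on $x$.

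Our main result, Theorem~\ref{thm:main}, replaces these hypotheses by continuity of the ranked covariance $\widetilde a$. We keep the boundedness and ellipticity conditions of \cite{Itkin}. We show that $X$ is unique in law, so that $v$ is well defined for all nonnegative utilities and all constraints. If $\widetilde a$ is uniformly continuous in logarithmic coordinates, we prove that the HJB equation has a solution, that it equals $v$ and that an optimal feedback exists. This holds for power utility with any $\gamma\ne1$ under the closed proportional constraints of Section~\ref{sec:controls}, whether or not they are permutation invariant. Without constraints we obtain an optimal feedback for a general class of smooth utilities. We do not prove solvability of the HJB equation for general utilities under general constraints. For that case we give a verification theorem, Theorem~\ref{thm:ver}, which contains that of \cite{Itkin}, weakens its first hypothesis and drops the other two.

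The analytic input is a $C^{1+\alpha}$ estimate for the generator of the \emph{named} process (Lemma~\ref{lem:apriori}). It is needed for functions that are not symmetric, which cannot be treated through a Neumann problem and whose second derivatives may be unbounded (Section~\ref{sec:sharp}). The proof splits a solution into its symmetrization and a sum of functions that are odd across one hyperplane. Krylov's boundary estimate \cite{Krylov83,WangII} controls the odd parts. For the symmetric part we show that the length of the gradient transverse to the collision set is a subsolution. Simon's scaling method \cite{Simon} turns the resulting Liouville theorem into an estimate.

Uniqueness in law was known for coefficients that are constant on polyhedra \cite{BP}, and for coefficients that are continuous on each side of one hyperplane \cite{Gao}. Gu\'erin and Krell \cite{GK} study state-dependent rank-based systems. In arbitrary dimension they obtain uniqueness in law when the volatilities are constant in each rank or do not depend on the rank. Viscosity solutions of equations with rank-based data are studied in \cite{CF}. Edelen and Li \cite{EL} prove $C^{2,\alpha}$ regularity for the conormal problem in non-obtuse polyhedra, which is a different problem from ours. On a fixed Brownian filtration, constrained power utility problems can be solved by quadratic backward SDEs \cite{HIM,CH}. That method produces an optimal process, but not by itself a feedback function or a comparison between weak solutions.

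Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:gen} contains the analysis of the generator and the proof of uniqueness in law. Section~\ref{sec:dp} proves the verification theorem and the main result, and Section~\ref{sec:first} gives two examples.

\paragraph{Notation}
We write $x_{()}$ for the decreasing rearrangement of $x\in\R^d$, $d\ge2$, and $P_x$ for the permutation matrix with $P_xx=x_{()}$, ties being broken by index. Let $K=\{z\in\R^d:z_1\ge\dots\ge z_d\}$, let $\Sigma$ be the union of the \emph{walls} $\{z_i=z_j\}$, $i\neq j$, and put $\rho(z)=\dist(z,\Sigma)\wedge1$. We identify functions of $x\in(0,\infty)^d$ with functions of $z=\log x$, and $\nabla$ always acts on $z$.

Let $\mathsf B_R(z)$ be the closed ball and $Q_R(t,z)=[t,t+R^2]\times\mathsf B_R(z)$. The center is omitted when it is the origin. For $u$ on $[0,\infty)\times\R^d$, $\|u\|_0$ is the essential supremum of $|u|$, and $\osc_Ru$ is the supremum of its oscillations over all $Q_R(t,z)$. We write $[u]_{1+\alpha}$ for the least constant such that
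\[
|u(s,z')-u(t,z)-\nabla u(t,z)^\top(z'-z)|\le[u]_{1+\alpha}R^{1+\alpha}\qquad\text{for }R\le1,\ (s,z')\in Q_R(t,z),
\]
and $\|u\|_{1+\alpha}=\|u\|_0+\|\nabla u\|_0+[u]_{1+\alpha}$. Comparing Taylor polynomials gives
\begin{equation}\label{eq:interp}
\osc_{R/2}\nabla u\le CR^\alpha[u]_{1+\alpha},\qquad \|\nabla u\|_0\le R^\alpha[u]_{1+\alpha}+R^{-1}\osc_Ru,\qquad R\le1.
\end{equation}

\section{The consumption-investment problem}\label{sec:problem}
\subsection{Financial market}
The model is that of \cite{Itkin}. The interest rate is $r\in\R$. Given Borel functions $\widetilde\mu,\widetilde\sigma$ on $[0,\infty)\times K$ with values in $\R^d$ and $\R^{d\times d}$, put
\[
\mu(t,z)=P_z^\top\widetilde\mu(t,z_{()}),\qquad\sigma(t,z)=P_z^\top\widetilde\sigma(t,z_{()})P_z,\qquad a=\sigma\sigma^\top,\qquad\widetilde a=\widetilde\sigma\widetilde\sigma^\top.
\]
The returns are $dX_i/X_i=\mu_i\,ds+(\sigma\,dW)_i$. Thus $Z=\log X$ solves
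\begin{equation}\label{eq:SDE}
dZ(s)=b(s,Z(s))\,ds+\sigma(s,Z(s))\,dW(s),\qquad Z(t)=z,\qquad b=\mu-\tfrac12\diag a.
\end{equation}
The following assumption is in force throughout.

\begin{assum}\label{ass:basic}
$\widetilde\mu$ is bounded, and the eigenvalues of $\widetilde a$ lie in $[\lambda,1/\lambda]$ for some $\lambda\in(0,1]$.
\end{assum}

Weak solutions of \eqref{eq:SDE}, and of the same equation without drift, then exist by \cite[Theorem~2.6.1]{Krylov80}. By Krylov's estimate \cite[Section~2.2]{Krylov80}, $\E\int_t^\tau|f(s,Z(s))|\,ds\le C\|f\|_{L^{d+1}}$ when $\tau$ is the exit time from a bounded cylinder. In particular $(s,Z(s))$ spends no time in Lebesgue null sets. For every permutation matrix $g$ we have
\begin{equation}\label{eq:equiv}
\mu(t,gz)=g\mu(t,z),\qquad\sigma(t,gz)=g\sigma(t,z)g^\top,\qquad z\notin\Sigma.
\end{equation}
Hence $(gZ,gW)$ is a weak solution started at $gz$. The next assumption is imposed only where stated.

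\begin{assum}\label{ass:UC}
$\widetilde a$ is uniformly continuous in $(t,z)\in[0,T]\times K$.
\end{assum}

It holds, for example, if $\widetilde a$ is a continuous function of time and of the ranked market weights on the closed simplex.

We write $\bar\mu=\mu-r\mathbf 1$ and $\theta=\sigma^{-1}\bar\mu$, both of which are bounded. The state price density is given by $d\Lambda=-\Lambda(r\,ds+\theta^\top dW)$ with $\Lambda(t)=1$.

\subsection{Ranked market capitalizations}
Let $Y=X_{()}$ and $B=\int_t^\cdot P_Z\,dW$. The process $Y$ is a continuous semimartingale and $B$ is a Brownian motion. Ranks are locally constant while $Z\notin\Sigma$, and no time is spent in $\Sigma$. Therefore
\begin{equation}\label{eq:B}
dB=1_{\{Y_1>\dots>Y_d\}}\,\widetilde\sigma^{-1}\big(d\log Y-(\widetilde\mu-\tfrac12\diag\widetilde a)\,ds\big).
\end{equation}
So $B$ is adapted to the augmented filtration $\Fc^Y$ of $Y$. Likewise, with $W(t)=0$, we have $\Fc^{X,W}=\Fc^X$. We shall not need the reflection term of $Y$.

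\subsection{The control problem and the control set}\label{sec:controls}
A control is an $\Fc^X$-predictable pair $(\pi,c)$ with $c\ge0$ and $\int_t^T(|\pi|^2+c)\,ds<\infty$. Its wealth process is
\[
dV=\big(V(r+\pi^\top\bar\mu)-c\big)ds+V\pi^\top\sigma\,dW,\qquad V(t)=w>0,
\]
so that
\begin{equation}\label{eq:budget}
d(\Lambda V)=-\Lambda c\,ds+\Lambda V(\sigma^\top\pi-\theta)^\top dW.
\end{equation}
Constraints are given by nonempty sets $A(x,w)\subset\R^d\times[0,\infty)$ with Borel graph. A control is \emph{admissible} if, almost surely, $V>0$ on $[t,T]$ and $(\pi,c)\in A(X,V)$ for almost every time. The supremum in \eqref{eq:v}, where $\beta>0$, is over admissible controls. A priori it depends on the weak solution. The \emph{ranked value} $\widetilde v$ is the supremum over those admissible controls for which $(P_Z\pi,c)$ is $\Fc^Y$-predictable.

We call the constraints \emph{rank-based} if $A(gx,w)=\{(g\pi,c):(\pi,c)\in A(x,w)\}$ for all permutations $g$ and all $x\notin\Sigma$. This follows from \cite[Assumption~2.7]{Itkin}. We call them \emph{proportional} if
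\[
A(x,w)=\{(\pi,\kappa w):(\pi,\kappa)\in\Cc(x)\},
\]
where $\Cc$ is a Borel measurable map with closed values, all of which meet one fixed compact subset of $\R^d\times(0,\infty)$. Convexity is not required. The unconstrained, long-only, fully invested and open market sets of \cite[Example~2.8]{Itkin} have both properties. Restrictions such as $\pi_1\ge0$ or $\pi_1=0$ are proportional but not rank-based.

\section{The generator of the named capitalizations}\label{sec:gen}
In this section we study the operator $\Pc u=\partial_tu+\frac12\tr(a\nabla^2u)$, which is always evaluated off $\Sigma$.

\subsection{It\^o's formula}
Let $\mathcal D=[0,T)\times\R^d\times(0,\infty)$. A function $\varphi(t,z,w)$ on $\mathcal D$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\varphi$, $\nabla\varphi$, $\partial_w\varphi$, $\partial_w\nabla\varphi$ and $\partial_{ww}\varphi$ are continuous on $\mathcal D$.
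\item[(R2)] Locally uniformly on $\mathcal D$, the increments of $\varphi$ and $\partial_w\varphi$ over a time step $\delta\downarrow0$ are $o(\sqrt\delta)$ and $O(\sqrt\delta)$ respectively.
\item[(R3)] For each compact interval $\mathcal I\subset(0,\infty)$, the $C(\mathcal I)$-valued map $(t,z)\mapsto\varphi(t,z,\cdot)$ is in $W^{1,2}_{d+1,\rm loc}$ on $[0,T)\times(\R^d\setminus\Sigma)$. Moreover, $\Pc\varphi$ is essentially bounded on compact subsets of $\mathcal D$.
\end{itemize}
The derivatives $\partial_t\varphi$ and $\nabla^2\varphi$ may blow up at $\Sigma$.

\begin{lem}\label{lem:ito}
Let $Z$ solve \eqref{eq:SDE}, with or without the drift, and let $V$ be a positive It\^o process. If $\varphi$ is regular, then the usual It\^o formula, with no local time terms, holds for $\varphi(s,Z(s),V(s))$ on $[t,T)$.
\end{lem}

\begin{proof}
By stopping we may assume that $(s,Z,V)$ stays in a compact subset of $\mathcal D$. For $i\neq j$, the quadratic variation of $Z_i-Z_j$ has density at least $2\lambda$. By Tanaka's formula its expected local times are bounded uniformly in the level. The occupation formula therefore gives
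\begin{equation}\label{eq:occ}
\E\int_t^T1_{\{\rho(Z(s))\le2\eps\}}\,ds\le C\eps.
\end{equation}
Let $\varphi_\eps$ be the average of $\varphi(t+\eps^2s,z+\eps\xi,w)$ against a smooth probability density in $(s,\xi)\in Q_1$ that is even in $\xi$. By (R1) and (R2) the averaged function equals $\varphi+\eps\xi^\top\nabla\varphi+o(\eps)$. Hence, uniformly on compact sets,
\[
\varphi_\eps-\varphi=o(\eps),\qquad\nabla(\varphi_\eps-\varphi)=o(1),\qquad|\partial_t\varphi_\eps|+|\nabla^2\varphi_\eps|=o(1/\eps).
\]
Similarly $\partial_w(\varphi_\eps-\varphi)=O(\eps)$. Take a smooth $\chi_\eps(z)$ that equals $1$ on $\{\rho\le\eps\}$ and $0$ on $\{\rho\ge2\eps\}$, with $|\nabla^j\chi_\eps|\le C\eps^{-j}$ for $j\le2$. Put $\psi_\eps=\varphi+\chi_\eps(\varphi_\eps-\varphi)$.

The function $\psi_\eps$ satisfies (R1) and has the Sobolev regularity in (R3) on all of $[0,T)\times\R^d$. So It\^o's formula holds for it, as in \cite[Section~2.10]{Krylov80}. Indeed, if we mollify it in $(t,z)$, the derivatives in (R1) converge uniformly, and Krylov's estimate handles the supremum over $w\in\mathcal I$ of the errors in the remaining ones.

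By the product rule, $|\Pc\psi_\eps-\Pc\varphi|\le o(1/\eps)1_{\{\rho\le2\eps\}}$. The time integral of this difference along the process tends to zero in $L^1$ by \eqref{eq:occ}. The derivatives of $\psi_\eps$ listed in (R1) are bounded uniformly in $\eps$, and they agree with those of $\varphi$ where $\rho>2\eps$. The terms containing them converge by dominated convergence for Lebesgue and stochastic integrals.
\end{proof}

\subsection{A Liouville theorem}
Let $\mathcal M^+(M)$ and $\mathcal M^-(M)$ be the supremum and infimum of $\frac12\tr(a'M)$ over symmetric $a'$ with eigenvalues in $[\lambda,1/\lambda]$. A continuous function $h$ is a \emph{subsolution} if $\partial_th+\mathcal M^+(\nabla^2h)\ge0$ in the viscosity sense. We write $h\in\mathcal S$ if $h$ and $-h$ are subsolutions. These properties are preserved by locally uniform limits. We use two known estimates, stated here with time reversed. Their constants depend only on $d$ and $\lambda$.
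\begin{itemize}
\item[(E1)] \emph{Weak Harnack inequality} \cite{KS,WangI}. There is $p_0>0$ such that, if $h\ge0$ is continuous on $Q_1$ and $\partial_th+\mathcal M^-(\nabla^2h)\le F$ in the viscosity sense for a constant $F\ge0$, then
\[
\Big(\int_{[1/4,1/2]\times\mathsf B_{1/2}}h^{p_0}\Big)^{1/p_0}\le C\Big(\inf_{Q_{1/4}}h+F\Big).
\]
\item[(E2)] \emph{Boundary estimate} \cite{Krylov83}, \cite[Theorem~2.1]{WangII}. There is $\alpha_1\in(0,1)$ with the following property. If $h\in\mathcal S$ and $|h|\le1$ in $Q_1$, and $h=0$ on a hyperplane $\{n^\top z=0\}$, then for some $\ell\in\R$ we have $|h-\ell\,n^\top z|\le CR^{1+\alpha_1}$ on $Q_R\cap\{n^\top z\ge0\}$ for all $R\le1/2$.
\end{itemize}

For $J\subset\{1,\dots,d-1\}$ let $G_J$ be the group generated by the transpositions $g_k=(k\ \ k+1)$, $k\in J$. Put $n_k=e_k-e_{k+1}$ and $K_J=\{z:n_k^\top z>0\text{ for all }k\in J\}$. The open cones $gK_J$, $g\in G_J$, are the components of the complement of the walls fixed by the transpositions in $G_J$. For a constant symmetric matrix $\bar a$ with eigenvalues in $[\lambda,1/\lambda]$, consider the equations
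\begin{equation}\label{eq:model}
\partial_th+\tfrac12\tr(g\bar ag^\top\nabla^2h)=0\quad\text{for }t>0,\ z\in gK_J,\qquad g\in G_J.
\end{equation}

\begin{lem}\label{lem:liouville}
There is $\alpha=\alpha(d,\lambda)\in(0,1)$ with the following property. Let $h$ and $\nabla h$ be continuous on $[0,\infty)\times\R^d$, and let $h$ solve \eqref{eq:model}. If $|h|+R|\nabla h|\le CR^{1+\alpha}$ on $Q_R$ for all $R\ge1$, then $h$ is an affine function of $z$ alone.
\end{lem}

\begin{proof}
\emph{Step 1: a solution of \eqref{eq:model} on an open set, continuous together with its gradient, belongs to $\mathcal S$ there.}
Let $\phi$ be smooth and let $h-\phi$ have a strict local maximum. Put $\Theta(z)=\sum_{i<j}|z_i-z_j|$. For small $\eps>0$ the function $h-\phi+\eps\Theta$ has a local maximum nearby. This maximum is not on a wall $\{z_i=z_j\}$, because $h-\phi$ is differentiable in $z$, while on that wall the one-sided derivatives of $\Theta$ in the directions $\pm(e_i-e_j)$ have positive sum. Off $\Sigma$ the function $\Theta$ is locally affine and $h$ is smooth. So $\partial_t\phi+\mathcal M^+(\nabla^2\phi)\ge0$ at the maximum. Let $\eps\to0$, and argue in the same way for $-h$.

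\emph{Step 2: reduction to invariant $h$.}
For $k\in J$ the function $h-h\circ g_k$ solves \eqref{eq:model}, so it is in $\mathcal S$. It is odd across $\{n_k^\top z=0\}$. Apply (E2), rescaled to $Q_R(t_0,0)$ with $t_0>0$. The slope $\ell$ is determined by the gradient at $(t_0,0)$, and on any fixed cylinder the error is $O(R^{\alpha-\alpha_1})$. If $\alpha<\alpha_1$, letting $R\to\infty$ shows that $h-h\circ g_k$ is a constant multiple of $n_k^\top z$. By telescoping, $h-h\circ g$ is linear in $z$ and independent of $t$ for every $g\in G_J$. We may therefore replace $h$ by its average over $G_J$, and assume that $h$ is $G_J$-invariant.

\emph{Step 3: a subsolution.}
Let $\Pi$ be the orthogonal projection onto $N=\operatorname{span}\{n_k:k\in J\}$. It commutes with $G_J$. We claim that $m=|\Pi\nabla h|$ is a subsolution. Let a smooth $\phi$ touch $m$ from above at $(t_0,z_0)$, $t_0>0$. If $m(t_0,z_0)=0$, then $\phi$ has a local minimum there and the inequality is clear.

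Otherwise let $e$ be the unit vector in the direction of $\Pi\nabla h(t_0,z_0)$. By invariance of $h$, every transposition in $G_J$ that fixes $z_0$ also fixes $e$. So $e$ is parallel to every wall of $G_J$ through $z_0$, and near $z_0$ small translations along $e$ preserve \eqref{eq:model}. By Step~1 the difference quotients of $h$ along $e$ are in $\mathcal S$ near $(t_0,z_0)$. Hence so is their uniform limit $\partial_eh$. Now $\partial_eh\le m$, with equality at $(t_0,z_0)$. Thus $\phi$ touches $\partial_eh$ from above, and the claim follows.

\emph{Step 4: decay of $m$.}
Suppose $J\neq\emptyset$. We show that, for some $\delta=\delta(d,\lambda)\in(0,1)$,
\begin{equation}\label{eq:decay}
\sup_{Q_{R/4}}m\le(1-\delta)\sup_{Q_R}m,\qquad R>0.
\end{equation}
By scaling assume $R=1$ and $\sup_{Q_1}m=1$. Fix a closed ball $\mathsf B$ in the interior of $K\cap\mathsf B_{1/2}$. Given a unit vector $e\in N$, there is $k\in J$ with $|e^\top n_k|\ge\delta_0(d)>0$. On $\{z_k=z_{k+1}\}$ the vector $\Pi\nabla h$ is orthogonal to $n_k$. So $1-\partial_eh\ge\delta_1(d)>0$ on this wall within $Q_1$.

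In the part of $Q_1$ over the interior of $K$, the function $1-\partial_eh$ is nonnegative and solves the equation with constant matrix $\bar a$. Consider a Brownian motion with covariance $\bar a$ started in $\mathsf B$. With probability at least $\delta_2(d,\lambda)>0$ it leaves $K\cap\mathsf B_1$ through the face $\{z_k=z_{k+1}\}$ within time $1/2$: it suffices that it follow closely a segment crossing the relative interior of that face. Optional stopping gives $1-\partial_eh\ge\delta_1\delta_2$ on $[1/4,1/2]\times\mathsf B$. As $e$ was arbitrary, $1-m\ge\delta_1\delta_2$ on this set. By Step~3 we may apply (E1) to $1-m$ with $F=0$, which proves \eqref{eq:decay}.

Choose $\alpha\in(0,\alpha_1)$ with $4^\alpha(1-\delta)<1$. Iterating \eqref{eq:decay} and using the growth of $\nabla h$ gives $m=0$; this is trivial if $J=\emptyset$. So $h$ is invariant under translations in $N$. Every point can be moved into $K_J$ by such a translation. Thus $h$ solves the equation with constant matrix $\bar a$ on the whole space. Interior derivative estimates give $|\partial_th|+|\nabla^2h|=O(R^{\alpha-1})$ on $Q_{R/2}$, and we let $R\to\infty$.
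\end{proof}

\subsection{Gradient estimate and solvability}
From now on $\alpha$ is the exponent of Lemma~\ref{lem:liouville}. In this subsection Assumption~\ref{ass:UC} holds, and we set $\widetilde a(t,\cdot)=\widetilde a(T,\cdot)$ for $t>T$. Off $\Sigma$ we freely use the classical interior Schauder and $W^{1,2}_p$ estimates \cite{Lieberman}.

\begin{lem}\label{lem:apriori}
Let $\|u\|_{1+\alpha}<\infty$ and $u\in W^{1,2}_{d+1,\rm loc}$ off $\Sigma$. Then
\begin{equation}\label{eq:ap1}
[u]_{1+\alpha}+\|\nabla u\|_0\le C\big(\|\rho^{1-\alpha}\Pc u\|_0+\osc_1u\big),
\end{equation}
where $C$ depends only on $d$, $\lambda$ and the modulus of continuity of $\widetilde a$. If $u=0$ for $t\ge T$ then, with $C$ depending also on $T$,
\begin{equation}\label{eq:ap2}
\|u\|_{1+\alpha}\le C\|\rho^{1-\alpha}\Pc u\|_0.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:interp} it suffices in \eqref{eq:ap1} to bound $[u]_{1+\alpha}$. If this fails, there are $\widetilde a_n$ with a common modulus of continuity, and $u_n$, such that
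\[
[u_n]_{1+\alpha}=1,\qquad\|\rho^{1-\alpha}\Pc_nu_n\|_0+\osc_1u_n\to0.
\]
By \eqref{eq:interp}, $\|\nabla u_n\|_0\to0$. Choose $Q_{R_n}(t_n,z_n)$ with $R_n\le1$ on which the Taylor remainder of $u_n$ at $(t_n,z_n)$ exceeds $R_n^{1+\alpha}/2$ in absolute value somewhere. Then $R_n\to0$. By \eqref{eq:equiv} we may assume $z_n\in K$.

Along a subsequence, $n_k^\top z_n/R_n$ is bounded for $k$ in some set $J$ and tends to infinity for $k\notin J$. Let $\hat z_n$ be the projection of $z_n$ onto the fixed space of $G_J$. Then $|z_n-\hat z_n|=O(R_n)$, and we may assume $\widetilde a_n(t_n,z_n)\to\bar a$. Put
\[
h_n(t,z)=R_n^{-1-\alpha}\big(u_n(t_n+R_n^2t,\hat z_n+R_nz)-u_n(t_n,\hat z_n)-R_nz^\top\nabla u_n(t_n,\hat z_n)\big).
\]
By \eqref{eq:interp} and the Arzel\`a--Ascoli theorem, a subsequence of $(h_n,\nabla h_n)$ converges locally uniformly on $[0,\infty)\times\R^d$ to $(h,\nabla h)$. The limit has the growth required in Lemma~\ref{lem:liouville}. It is not an affine function of $z$, since one of its Taylor remainders has size at least $1/2$.

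Let $z$ range over a compact subset of $gK_J$, $g\in G_J$. For large $n$ the point $\hat z_n+R_nz$ lies in $gK$, and its distance from $\Sigma$ is at least a fixed multiple of $R_n$. Hence, locally uniformly, the rescaled coefficients tend to $g\bar ag^\top$ and the rescaled right-hand sides $R_n^{1-\alpha}\Pc_nu_n$ tend to zero. By interior estimates $h$ solves \eqref{eq:model}. This contradicts Lemma~\ref{lem:liouville}.

For \eqref{eq:ap2}, let $M(\tau)$ be the norm $\|u\|_{1+\alpha}$ taken over times $t\ge\tau$. For $\delta\le1$ we have $|u|\le M(\tau+\delta)+\sqrt\delta M(\tau)$ at those times. So \eqref{eq:ap1}, applied on $[\tau,\infty)$, gives
\[
M(\tau)\le C\big(\|\rho^{1-\alpha}\Pc u\|_0+M(\tau+\delta)+\sqrt\delta M(\tau)\big).
\]
Fix $\delta$ with $C\sqrt\delta\le1/2$ and iterate backwards from $M(T)=0$.
\end{proof}

Let $\Wc$ be the space of functions $u$ with $\|u\|_{1+\alpha}<\infty$ that vanish for $t\ge T$, lie in $W^{1,2}_{d+1,\rm loc}$ off $\Sigma$, and have $\Pc u$ bounded. They are regular, as functions independent of $w$, on any time horizon.

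\begin{prop}\label{prop:linear}
Under Assumption~\ref{ass:UC}, for every bounded Borel $f$ vanishing for $t\ge T$ there is a unique $u\in\Wc$ with $\Pc u=f$ a.e. It satisfies $\|u\|_{1+\alpha}\le C\|f\|_0$.
\end{prop}

\begin{proof}
Uniqueness and the bound follow from \eqref{eq:ap2}. For existence suppose first that $\widetilde a$ is Lipschitz. With $[\,\cdot\,]_{\alpha;Q}$ the parabolic H\"older seminorm, put
\[
\|f\|_*=\sup_{t\ge0,\,z\notin\Sigma}\Big(\rho(z)^{1-\alpha}|f(t,z)|+\rho(z)[f]_{\alpha;Q_{\rho(z)/2}(t,z)}\Big).
\]
Let $\mathbb F$ and $\mathbb U$ be the Banach spaces of functions vanishing for $t\ge T$ with the norms $\|f\|_*$ and $\|u\|_{1+\alpha}+\|\partial_tu\|_*+\|\nabla^2u\|_*$. For $\vartheta\in[0,1]$ let $\Pc_\vartheta:\mathbb U\to\mathbb F$ be the bounded operator with ranked covariance $(1-\vartheta)\mathrm{Id}+\vartheta\widetilde a$. Apply the interior Schauder estimate on $Q_{3\rho(z)/4}(t,z)$ to $u$ minus its affine Taylor polynomial, and then use \eqref{eq:ap2}. This gives, uniformly in $\vartheta$,
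\[
\|u\|_{\mathbb U}\le C\big(\|\Pc_\vartheta u\|_*+\|u\|_{1+\alpha}\big)\le C\|\Pc_\vartheta u\|_*.
\]

We check that $\Pc_0$ is onto. Let $S_\tau$ be the heat semigroup. For $f\in\mathbb F$ put $u(t,\cdot)=-\int_t^TS_{s-t}f(s,\cdot)\,ds$, $t\le T$. Since $\rho^{\alpha-1}\le1+C\sum_{i<j}|z_i-z_j|^{\alpha-1}$, we have
\[
|\nabla^jS_\tau f(s,\cdot)|\le C\tau^{(\alpha-1-j)/2}\|f\|_*,\qquad j=0,1,2,\quad\tau\le T.
\]
Split the integral at $s-t=2R^2$. The Taylor remainder of $u$ on $Q_R(t,z)$ is then at most a multiple of
\[
\int_0^{2R^2}\big(\tau^{(\alpha-1)/2}+R\tau^{(\alpha-2)/2}\big)d\tau+R^2\int_{R^2}^\infty\tau^{(\alpha-3)/2}\,d\tau=CR^{1+\alpha}.
\]
So $\|u\|_{1+\alpha}<\infty$, and interior Schauder regularity gives $u\in\mathbb U$ and $\Pc_0u=f$. By the method of continuity, $\Pc_1=\Pc$ is onto.

In general, approximate $\widetilde a$ uniformly by Lipschitz matrices with the same $\lambda$ and a common modulus of continuity. Approximate $f$ boundedly and a.e.\ by Lipschitz functions vanishing for $t\ge T$. The solutions are bounded in $\|\cdot\|_{1+\alpha}$ by \eqref{eq:ap2}, and in $W^{1,2}_{d+1,\rm loc}$ off $\Sigma$. Any limit point is the required solution.
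\end{proof}

\begin{prop}\label{prop:semi}
Let Assumption~\ref{ass:UC} hold. Let $H(t,z,u,p)$ be Borel, continuous in $(u,p)$ and nonincreasing in $u$. Suppose that for each $M$ there is $C_M$ with $|H|\le C_M(1+|p|^2)$ for $|u|\le M$. Then there is $u\in\Wc$ with $\Pc u+H(t,z,u,\nabla u)=0$ a.e.\ on $[0,T)\times\R^d$.
\end{prop}

\begin{proof}
Let $H_n=1_{\{t<T\}}\max(-n,\min(H,n))$. The set $\{u\in\Wc:|\Pc u|\le n\}$ is convex, and it is compact for locally uniform convergence of $(u,\nabla u)$. The map $u\mapsto-\Pc^{-1}H_n(\cdot,u,\nabla u)$ sends this set into itself. It is continuous by compactness and the uniqueness in Proposition~\ref{prop:linear}. By the Schauder--Tychonoff theorem it has a fixed point $u$. It suffices to bound $u$ and $\nabla u$ independently of $n$, since the truncation is then inactive for large $n$. Below, $Z$ solves \eqref{eq:SDE} without drift.

Let $L=2C_0/\lambda$. Where $\pm u>0$, monotonicity gives $\pm\Pc u\ge-C_0(1+|\nabla u|^2)$. By Lemma~\ref{lem:ito}, $\exp(\pm Lu(s,Z(s))+LC_0s)$ is a bounded submartingale until $\pm u\le0$ for the first time. This happens by time $T$. Hence $|u|\le M:=C_0T$.

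Next let $L'=2C_M/\lambda$ and $\psi(\xi)=1-e^{-L'\xi}$. On a cylinder $Q=Q_R(t,z)$ the functions $h_1=\psi(u-\inf_Qu)$ and $h_2=\psi(\sup_Qu-u)$ are nonnegative and satisfy $\Pc h_i\le L'C_M$. By Lemma~\ref{lem:ito}, $h_i(s,Z(s))-L'C_Ms$ is a supermartingale in $Q$ from every starting point. Applying It\^o's formula to test functions shows that $\partial_th_i+\mathcal M^-(\nabla^2h_i)\le L'C_M$ in the viscosity sense. On $[0,2M]$, $\psi(\xi)$ is comparable to $\xi$. So $\max(h_1,h_2)$ is at least a fixed multiple of the oscillation of $u$ on $Q$. Applying (E1) to both functions and adding gives
\[
\osc_{R/4}u\le(1-\delta)\osc_Ru+CR^2.
\]
Hence $\osc_Ru\le CR^{\alpha'}$ for $R\le1$, with $C$ and $\alpha'>0$ independent of $n$.

Finally, apply \eqref{eq:ap1} to $u(R^2t,Rz)$ with $R\le1$. This dilation preserves $\Sigma$ and does not worsen the modulus of continuity. We get
\[
R\|\nabla u\|_0\le C\big(R^2(1+\|\nabla u\|_0^2)+R^{\alpha'}\big),
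\]
where we may take $C\ge1$. If $\|\nabla u\|_0\ge1$, choose $R=\eps/\|\nabla u\|_0$ with $\eps=1/(4C)$. Then $\eps/2\le CR^{\alpha'}$, which bounds $\|\nabla u\|_0$ independently of $n$.
\end{proof}

\subsection{Uniqueness in law}
\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass:basic} hold and let $\widetilde a$ be continuous on $[0,\infty)\times K$. Then \eqref{eq:SDE} has uniqueness in law from every initial point, including points of $\Sigma$. Both $X$ and $Y$ are Markov with respect to $\Fc^X$.
\end{theorem}

\begin{proof}
Suppose first that Assumption~\ref{ass:UC} holds for every $T$. For bounded Borel $f$, apply Proposition~\ref{prop:semi} with $H=b^\top p+f$. By Lemma~\ref{lem:ito}, every weak solution started at $(t,z)$ satisfies $\E\int_t^Tf(s,Z(s))\,ds=u(t,z)$. By continuity of paths, the one-dimensional marginals are determined by the initial point. This implies that the martingale problem is well posed \cite[Theorem~6.2.3]{SV}.

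If $\widetilde a$ is only continuous, compose it with the projection onto $[0,n]\times\mathsf B_n$, which preserves $K$. The result is uniformly continuous and agrees with $\widetilde a$ on $[0,n]\times(K\cap\mathsf B_n)$. A martingale problem with bounded coefficients that locally agrees with well-posed ones is well posed \cite[Theorem~6.6.1]{SV}.

Well-posedness gives the Markov property of $X$ \cite[Theorem~4.4.2]{EK}. By \eqref{eq:equiv} and uniqueness, the law of $Y$ depends on the initial value $x$ only through $x_{()}$. So $Y$ is Markov in the same filtration.
\end{proof}

\begin{remark}
For $d\ge3$, continuity cannot simply be omitted. Nadirashvili's example of nonuniqueness \cite{Nad} can be placed in a ball inside $K$.
\end{remark}

\section{Dynamic programming approach}\label{sec:dp}
\subsection{Heuristic discussion}
Dynamic programming suggests that $v$ solves
\begin{equation}\label{eq:HJB}
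\begin{aligned}
0=\Pc\varphi+b^\top\nabla\varphi+\sup_{(\pi,c)\in A(x,w)}\Big\{&\big(w(r+\pi^\top\bar\mu)-c\big)\partial_w\varphi+w\pi^\top a\,\partial_w\nabla\varphi\\
&+\tfrac12w^2\pi^\top a\pi\,\partial_{ww}\varphi+e^{-\beta t}U_1(c)\Big\},
\end{aligned}
\end{equation}
with $\varphi(T,z,w)=U_2(w)$. A \emph{regular solution} is a regular function, continuous up to $t=T$ with these terminal values, that satisfies \eqref{eq:HJB} for a.e.\ $(t,z)$ and all $w$. The equation is imposed only off the walls, and continuity of the gradient links the $d!$ chambers. For symmetric $\varphi$ this continuity amounts to
\begin{equation}\label{eq:neumann}
\partial_{z_k}\varphi=\partial_{z_{k+1}}\varphi\quad\text{on }K\cap\{z_k=z_{k+1}\},\qquad k=1,\dots,d-1.
\end{equation}
Equation \eqref{eq:HJB} on $K$ together with \eqref{eq:neumann} is the Neumann problem of \cite{Itkin}, in logarithmic coordinates.

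For power utility, $U_1(w)=U_2(w)=w^q/q$ with $q=1-\gamma$, and proportional constraints, we use the usual homogeneity reduction (see, e.g., \cite{Zar}). The substitution $\varphi=(we^{u})^q/q$ turns \eqref{eq:HJB} into
\begin{equation}\label{eq:reduced}
\Pc u+H(t,z,u,\nabla u)=0,\qquad u(T,\cdot)=0,
\end{equation}
where
\begin{equation}\label{eq:H}
H=r+b^\top p+\frac q2p^\top ap+\sup_{(\pi,\kappa)\in\Cc(x)}\Big\{\pi^\top(\bar\mu+qap)-\frac\gamma2\pi^\top a\pi-\kappa+e^{-\beta t-qu}\frac{\kappa^q}q\Big\}.
\end{equation}
Concave utilities are extended to $0$ by their limits, which may be $-\infty$.

\subsection{Verification theorem}
The next result does not require continuity of $\widetilde a$. Given Lemma~\ref{lem:ito}, its proof is the standard argument, also used in \cite{Itkin}.

\begin{theorem}\label{thm:ver}
Let Assumption~\ref{ass:basic} hold, let $U_1,U_2\ge0$, and let $\varphi\ge0$ be a regular solution of \eqref{eq:HJB}. Then $v\le\varphi$. Suppose also that $\varphi$ has polynomial growth in $(x,w)$, and that \eqref{eq:HJB} has a Borel maximizer $(\pi^*,c^*)(t,x,w)$ such that $w\pi^*$ and $c^*$ are Lipschitz in $w$ and bounded by $Cw$, uniformly in $(t,x)$. Then $v=\varphi$ and this feedback is optimal, for every weak solution.
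\end{theorem}

\begin{proof}
For an admissible control put
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\int_t^se^{-\beta\tau}U_1(c(\tau))\,d\tau+\varphi(s,Z(s),V(s)).
\end{equation}
By Lemma~\ref{lem:ito} and \eqref{eq:HJB}, $\Gamma$ is a local supermartingale on $[t,T)$. It is a local martingale if the control attains the supremum. Since $\Gamma\ge0$, Fatou's lemma gives $\E\Gamma(T)\le\varphi(t,z,w)$.

Under the feedback, the wealth equation has Lipschitz coefficients, and $\pi^*$ and $c^*/V$ are bounded. It therefore has a unique solution, which is positive. The suprema of $V$ and $|X|$ over $[t,T]$ have all moments. Dominated convergence for $\varphi$ and monotone convergence for the integral give $\E\Gamma(T)=\varphi(t,z,w)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ver} contains \cite[Theorem~3.1]{Itkin}, without the assumption on collision local times. Indeed, take a solution of the Neumann problem that is $C^{1,2}$ up to the boundary, and extend it symmetrically. Condition \eqref{eq:neumann} and its $w$-derivative give (R1), and (R3) is clear. The extension is locally Lipschitz in $t$. Approximating $\partial_w\varphi$ by a difference quotient with step $\sqrt\delta$ then gives (R2).
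\end{remark}

\subsection{Solution of the problem}
We now state the main result. Its hypotheses concern only the data.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} hold and let $\widetilde a$ be continuous.
\begin{itemize}
\item[(a)] For all Borel $U_1,U_2:[0,\infty)\to[0,\infty)$ and all constraints, $v$ does not depend on the weak solution. If the constraints are rank-based, then $v(t,x,w)=v(t,x_{()},w)$. If they are rank-based and proportional and $U_1,U_2$ are continuous, then $v$ equals the ranked value $\widetilde v$.

\item[(b)] Let Assumption~\ref{ass:UC} hold, let the constraints be proportional, and let $U_1(w)=U_2(w)=w^q/q$ with $q=1-\gamma$, $\gamma\in(0,\infty)\setminus\{1\}$. Then \eqref{eq:reduced} has a unique solution $u\in\Wc$, and
\[
v(t,x,w)=\frac1q\big(we^{u(t,\log x)}\big)^q.
\]
This is a regular solution of \eqref{eq:HJB}. The supremum in \eqref{eq:H}, evaluated at $(u,\nabla u)$, has a bounded Borel maximizer $(\pi^*,\kappa^*)(t,x)$, and the feedback $(\pi^*,\kappa^*w)$ is optimal. If the constraints are rank-based, then $v$ is symmetric, it satisfies \eqref{eq:neumann} at every boundary point, and the feedback can be taken of the form
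\begin{equation}\label{eq:feedback}
\pi^*=P_x^\top\widetilde\pi^*(t,x_{()},w),\qquad c^*=\widetilde c^*(t,x_{()},w).
\end{equation}

\item[(c)] Let Assumption~\ref{ass:UC} hold and let $A=\R^d\times[0,\infty)$. Let $U_i:(0,\infty)\to\R$ be smooth, with $U_i''<0$ and $U_i'$ mapping $(0,\infty)$ onto itself, and put $I_i=(U_i')^{-1}$. Suppose there is $n_0$ such that $\ell\mapsto I_i(e^\ell)$ and each of its derivatives is $O(e^{n_0|\ell|})$, for $i=1,2$. Then $v$ is finite, and one feedback of the form \eqref{eq:feedback}, given in \eqref{eq:general}, is optimal for all initial conditions and all weak solutions.
\end{itemize}
\end{theorem}

The hypotheses of (c) hold, for example, for finite positive combinations of power and logarithmic utilities.

\begin{proof}
(a) By Theorem~\ref{thm:law} and $dW=\sigma^{-1}(dZ-b\,ds)$, the law of $(X,W)$ is unique. Any control is indistinguishable from a predictable functional of the path of $X$. On another weak solution the same functional produces the same law of $(X,\pi,c,V)$. So $v$ does not depend on the solution. If the constraints are rank-based, then $(g\pi,c)$ is admissible for $(gX,gW)$ and has the same wealth. Hence $v$ is symmetric.

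Clearly $\widetilde v\le v$. For the converse we use the approximation and randomization argument familiar from weak formulations of control problems \cite{ENJ}. Describe an admissible control by $\upsilon=(\widetilde\pi,\sqrt\kappa)$, where $\widetilde\pi=P_Z\pi$ and $\kappa=c/V$. Then $\int_t^T|\upsilon|^2ds<\infty$, and for a.e.\ time $\upsilon$ lies in the closed set $\Cc'(Y)=\{(\pi,\sqrt\kappa):(\pi,\kappa)\in\Cc(Y)\}$. Moreover,
\begin{equation}\label{eq:logV}
d\log V=\big(r+\widetilde\pi^\top(\widetilde\mu-r\mathbf 1)-\tfrac12\widetilde\pi^\top\widetilde a\widetilde\pi-\kappa\big)ds+\widetilde\pi^\top\widetilde\sigma\,dB.
\end{equation}
Conversely, every predictable $\upsilon$ with these two properties defines an admissible control.

Let $\Psi(y,\cdot)$ be a jointly Borel nearest-point map onto $\Cc'(y)$. Choose bounded step processes $\upsilon^n$, predictable and with deterministic partitions, such that $\int_t^T|\upsilon^n-\upsilon|^2ds\to0$ in probability. The controls $\Psi(Y,\upsilon^n)$ are bounded and admissible, and $|\Psi(Y,\upsilon^n)-\upsilon|\le2|\upsilon^n-\upsilon|$. By \eqref{eq:logV} their wealth processes converge to $V$ uniformly in probability. By Fatou's lemma along a subsequence, it suffices to bound the payoff of each $\Psi(Y,\upsilon^n)$ by $\widetilde v$.

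So consider a step process with $\Fc^X_{t_j}$-measurable values $\upsilon_j$ on $(t_j,t_{j+1}]$. Since $Y$ is Markov in $\Fc^X$, the path of $Y$ and $\Fc^X_{t_j}$ are conditionally independent given $Y(\cdot\wedge t_j)$. Thus the conditional law of $\upsilon_j$ given $(Y,\upsilon_0,\dots,\upsilon_{j-1})$ depends on $Y$ only through $Y(\cdot\wedge t_j)$. Sample successively from these conditional laws, using independent uniform variables $\xi_j$ that are independent of $X$. We obtain bounded Borel maps $F_j$ such that the variables $\upsilon_j'=F_j(Y(\cdot\wedge t_j),\xi_0,\dots,\xi_j)$ have the same joint law with $Y$ as the $\upsilon_j$.

By \eqref{eq:B} the joint laws with $(Y,B)$ also agree, so by \eqref{eq:logV} the payoffs agree. For fixed values of the $\xi_j$, the control $\Psi(Y,\upsilon')$ is admissible and $\Fc^Y$-predictable. Conditioning on the $\xi_j$ shows that the payoff is at most $\widetilde v$.

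\medskip
(b) The function $H$ in \eqref{eq:H} is nonincreasing in $u$ for either sign of $q$. For $|u|\le M$, dropping the constraint gives $H\le C_M(1+|p|^2)$. Inserting a point of $\Cc(x)$ from the fixed compact set gives $H\ge-C_M(1+|p|^2)$. Comparison with that point also shows that, for $(u,p)$ in a bounded set, the supremum may be restricted to a fixed compact set of pairs $(\pi,\kappa)$, on which $\kappa$ is bounded away from zero if $q<0$. Hence $H$ is continuous in $(u,p)$. By the measurable maximum theorem \cite[Theorem~14.37]{RW}, it is Borel and has a Borel maximizer. Proposition~\ref{prop:semi} now gives a solution $u\in\Wc$.

Let $u\in\Wc$ be any solution. Then $\varphi=(we^u)^q/q$ is a regular solution of \eqref{eq:HJB}. The maximizer is bounded because $u$ and $\nabla u$ are. If $q>0$, Theorem~\ref{thm:ver} shows that $v=\varphi$ and that the feedback is optimal.

Let $q<0$. Under the feedback, $\kappa^*$ is bounded away from zero and $\sup_sV(s)^q$ is integrable. So the local martingale $\Gamma$ in \eqref{eq:Gamma} is a martingale, and the payoff is $\varphi(t,z,w)$. Now take any admissible control whose payoff is not $-\infty$. By \eqref{eq:budget}, $\Lambda V$ is a supermartingale. For a stopping time $\tau\le T$ and $q'=q/(q-1)\in(0,1)$, the reverse H\"older inequality gives
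\[
V(\tau)\ge\E\Big[V(T)\frac{\Lambda(T)}{\Lambda(\tau)}\,\Big|\,\Fc^X_\tau\Big]\ge\E\big[V(T)^q\,\big|\,\Fc^X_\tau\big]^{1/q}\,\E\Big[\Big(\frac{\Lambda(T)}{\Lambda(\tau)}\Big)^{q'}\,\Big|\,\Fc^X_\tau\Big]^{1/q'}.
\]
The last factor is bounded below, by Jensen's inequality and the boundedness of $\theta$. Thus $V(\tau)^q\le C\,\E[V(T)^q\,|\,\Fc^X_\tau]$. The local supermartingale $\Gamma$ is therefore of class (D), and $\E\Gamma(T)\le\varphi(t,z,w)$. Again $v=\varphi$.

Every solution in $\Wc$ represents $v$, so the solution is unique. For rank-based constraints, \eqref{eq:equiv} shows that $u(t,gz)$ is also a solution. Hence $u$ is symmetric, and its differentiability gives \eqref{eq:neumann}. Choosing the maximizer on $K$ and permuting it gives \eqref{eq:feedback}. Its values on $\Sigma$ are irrelevant.

\medskip
(c) We use the martingale method of \cite{KLS}. The point to prove is that
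\begin{equation}\label{eq:X}
\Xc(t,z,\eta)=\E\bigg[\int_t^T\Lambda(s)I_1\big(e^{\beta s}\eta\Lambda(s)\big)ds+\Lambda(T)I_2\big(\eta\Lambda(T)\big)\bigg],\qquad\eta>0,
\end{equation}
is differentiable and obeys It\^o's formula.

Split $I_i(e^\ell)$ smoothly into two parts supported in $\{\pm\ell\ge-1\}$. After multiplication by $e^{\mp(n_0+1)\ell}$ these are Schwartz functions. Fourier inversion gives $I_i(\eta)=\int\eta^\zeta\,m_i(d\zeta)$, where $m_i$ is a complex measure on the lines $\operatorname{Re}\zeta=\pm(n_0+1)$ and $|m_i|$ has all moments. For such $\zeta$ consider
\begin{equation}\label{eq:mode}
\Pc\phi+\big(b-(1+\zeta)\bar\mu\big)^\top\nabla\phi+(1+\zeta)\big(\tfrac\zeta2|\theta|^2-r\big)\phi=-1_{\{i=1\}}e^{\zeta\beta t},\qquad\phi(T,\cdot)=1_{\{i=2\}}.
\end{equation}
Writing $\phi=1_{\{i=2\}}+\Pc^{-1}f$ turns this into an equation $f+\mathcal Kf=f_0$ for bounded complex functions, where $\mathcal K$ collects the lower order terms. Suppose $f$ vanishes after time $\tau$. Then so does $\Pc^{-1}f$, by Lemma~\ref{lem:ito}. Proposition~\ref{prop:linear} and \eqref{eq:interp} give $|\mathcal Kf(t,\cdot)|\le C_\zeta(\tau-t)^{\alpha/2}\|f\|_0$ for $t\le\tau$. So with respect to a fine partition of $[0,T]$ the operator $\mathrm{Id}+\mathcal K$ is block triangular, with invertible diagonal blocks. Hence \eqref{eq:mode} has a unique solution $\phi_{i,\zeta}$ of this form. By \eqref{eq:equiv} it is symmetric in $z$.

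By Lemma~\ref{lem:ito},
\begin{equation}\label{eq:modeito}
d\big(\Lambda^{1+\zeta}\phi_{i,\zeta}\big)=-1_{\{i=1\}}e^{\zeta\beta s}\Lambda^{1+\zeta}ds+\Lambda^{1+\zeta}\big(\sigma^\top\nabla\phi_{i,\zeta}-(1+\zeta)\phi_{i,\zeta}\theta\big)^\top dW.
\end{equation}
Taking expectations shows that $\|\phi_{i,\zeta}\|_0\le C$ uniformly on the two lines. Proposition~\ref{prop:linear} then gives
\[
\|\phi_{i,\zeta}\|_{1+\alpha}\le C(1+|\zeta|)^2\big(1+\|\nabla\phi_{i,\zeta}\|_0\big).
\]
Use \eqref{eq:interp} with $R^\alpha$ a small multiple of $(1+|\zeta|)^{-2}$. It follows that $\|\phi_{i,\zeta}\|_{1+\alpha}$ grows at most polynomially in $|\zeta|$. Consequently
\[
\Xc(t,z,\eta)=\sum_{i=1}^2\int\eta^\zeta\phi_{i,\zeta}(t,z)\,m_i(d\zeta),
\]
and $\Xc$ is symmetric with continuous derivatives $\nabla\Xc$ and $\partial_\eta\Xc$. By \eqref{eq:X}, $\Xc(t,z,\cdot)$ is a decreasing bijection of $(0,\infty)$. Let $\eta(t,z,w)$ be its inverse, and define
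\begin{equation}\label{eq:general}
w\pi^*=\nabla\Xc-\eta\,\partial_\eta\Xc\;a^{-1}\bar\mu,\qquad c^*=I_1(e^{\beta t}\eta),\qquad\text{evaluated at }\eta=\eta(t,z,w).
\end{equation}
This feedback has the form \eqref{eq:feedback}.

Fix $(t,z,w)$, let $\eta_0=\eta(t,z,w)$ and put $V^*(s)=\Xc(s,Z(s),\eta_0\Lambda(s))>0$. Integrate \eqref{eq:modeito} against $\eta_0^\zeta m_i(d\zeta)$ and sum over $i$. The stochastic Fubini theorem applies because of the polynomial bounds. The result is \eqref{eq:budget} for $V^*$ and the feedback \eqref{eq:general}. So $V^*$ is the wealth of an admissible control, with $c^*(s)=I_1(e^{\beta s}\eta_0\Lambda(s))$ and $V^*(T)=I_2(\eta_0\Lambda(T))$. Its payoff is finite, since $U_i(I_i(e^\ell))$ grows at most exponentially in $|\ell|$.

For any other admissible control, concavity gives
\begin{align*}
e^{-\beta s}U_1(c)&\le e^{-\beta s}U_1(c^*)+\eta_0\Lambda(c-c^*),\\
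U_2(V(T))&\le U_2(V^*(T))+\eta_0\Lambda(T)\big(V(T)-V^*(T)\big).
\end{align*}
By \eqref{eq:budget}, $\E[\int_t^T\Lambda c\,ds+\Lambda(T)V(T)]\le w$. By \eqref{eq:X} equality holds for $(c^*,V^*)$. Integrating the two inequalities proves optimality.
\end{proof}

\section{First-order models}\label{sec:first}
In this section $\widetilde\mu$ and $\widetilde\sigma$ are constant.

\subsection{Open markets with excluded companies}
Suppose that a power utility investor may hold only stocks whose rank is in a given set, and must also avoid the companies on a list $E$. Let $F=F(x)$ be the set of names that remain available. These constraints are proportional, but in general not rank-based. Theorem~\ref{thm:main}(b) gives the optimal feedback
\[
\pi^*_F=\frac1\gamma(a_{FF})^{-1}\big(\bar\mu+(1-\gamma)a\nabla u\big)_F,\qquad\pi^*_i=0\ \text{ for }i\notin F,\qquad c^*=we^{-(\beta t+qu)/\gamma}.
\]
If $E$ is empty, then $H(t,z,u,0)$ does not depend on $z$. So $u$ is a function of time, and we recover the open market solution of \cite[Section~4.2]{Itkin}, now also for $\gamma>1$. In general the investment opportunities depend on the ranks of the excluded companies, and the bounded term containing $\nabla u$ hedges changes in those ranks.

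\subsection{Limits of the gradient estimate}\label{sec:sharp}
Let $d=3$ and use the orthonormal coordinates
\[
\xi_1=\frac{z_1-z_3}{\sqrt2},\qquad\xi_2=\frac{z_1-2z_2+z_3}{\sqrt6},\qquad\xi_3=\frac{z_1+z_2+z_3}{\sqrt3}.
\]
Then $K=\{\sqrt3\,|\xi_2|\le\xi_1\}$. For $k>\sqrt3$ let $\widetilde a=\diag(1,k^{-2},1)$ in these coordinates, and define on $K$
\[
h=\operatorname{Re}\,(\xi_1+\mathrm ik\xi_2)^\nu,\qquad\nu=\frac{\pi}{2\arctan(k/\sqrt3)}\in(1,2).
\]
Then $\Pc h=0$ inside $K$ and $h=0$ on $\partial K$. Extend $h$ by $h(gz)=\operatorname{sgn}(g)h(z)$. Since $\nu>1$, the extension is $C^1$ on $\R^3$, and by \eqref{eq:equiv} it satisfies $\Pc h=0$ off $\Sigma$.

Let $\chi$ be a smooth cutoff equal to one near the origin. The function $u=(T-t)\chi h$ is regular and $\Pc u$ is bounded. But $h$ is homogeneous of degree $\nu$. So $\nabla^2u$ is unbounded, and $\nabla u$ is not H\"older continuous with any exponent larger than $\nu-1$. Since $\nu\downarrow1$ as $k\to\infty$, the exponent in Proposition~\ref{prop:linear} cannot be chosen independently of $\lambda$, even for first-order models.

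\end{document}
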